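# A Short Proof for Subspace Recovery from a Union of Subspaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many structured signals lie in one of finitely many known subspaces, and it is often enough to identify that subspace from noisy linear samples. Wimalajeewa, Eldar and Varshney gave a condition on the number of samples under which maximum likelihood (ML) estimation does so reliably for an arbitrary sampling operator. We prove their theorem with one application of the Cauchy–Schwarz inequality to two chi-squared variables, followed by a geometric series. The proof keeps their constants, needs only one of their two conditions, and gives an explicit error bound. We also show that their intermediate Bessel function bound fails in general, and prove a corrected version.

***Index terms*:** Maximum likelihood estimation, union of subspaces, subspace recovery, compressive sensing, block sparsity

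## I. Introduction

Compressive sensing recovers a sparse signal from few linear measurements [1], [2]. In tasks such as subset selection, only the support of the signal is wanted. The number of noisy Gaussian measurements needed to find it was studied by Wainwright [3].

A union of subspaces is a more general model, which includes both standard and block sparsity [4], [5]. Here the counterpart of the support is the subspace containing the signal. The main theorem of Wimalajeewa, Eldar and Varshney [6, Theorem 2] states how many samples suffice for ML estimation to identify it. Our goal is a short, self-contained proof of that theorem.

The difficulty is that ML estimation compares two dependent residuals. Following [3], the proof in [6] splits their difference into a linear and a quadratic function of the noise, and treats the latter through Bessel function integrals and asymptotics. The shortest earlier route we know to a result of this kind is that of Rahnama Rad [7] for sparse signals. It applies a Chernoff bound to an indefinite quadratic form and relies on the spectrum of a difference of projectors. We also use a Chernoff bound, but we first cancel the part of the observation that is orthogonal to both subspaces. Two chi-squared variables with few degrees of freedom remain, and their marginal laws suffice.

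Section II describes the model. Section III states the main theorem, whose entire proof consists of a union bound and Appendices A and B. Section IV treats block sparsity, and Section V compares the argument with earlier ones. Results of [6] and [7] are cited as they appear in the arXiv versions.

We write $\mathcal R(\mathbf B)$ for the range of a matrix, $Q$ for the standard Gaussian tail and $K_\nu$ for the modified Bessel function of the second kind. The chi-squared law with $r$ degrees of freedom and noncentrality $\lambda$ is $\chi_r^2(\lambda)$, and $\chi_r^2=\chi_r^2(0)$. If $g\sim\chi_r^2(\lambda)$, completing the square in each coordinate gives the standard formula

$$
\mathbb E\,e^{sg/2}=(1-s)^{-r/2}\exp\left(\frac{s\lambda}{2(1-s)}\right),\qquad s<1. \tag{1}
$$

## II. Problem Formulation

### A. Union of subspaces

Let $\mathcal S_0,\dots,\mathcal S_{T-1}$ be distinct $k$-dimensional subspaces of a real Hilbert space, with bases $V_0,\dots,V_{T-1}$. The true index $j$ is uniformly distributed. Given $j$, the signal is a fixed unknown vector $x_j\in\mathcal S_j$.

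### B. Observation model: Linear sampling

A known linear operator $A$, one-to-one on the union, provides $M>k$ samples

$$
\mathbf y=Ax_j+\mathbf w,\qquad \mathbf w\sim\mathcal N(\mathbf 0,\sigma_w^2\mathbf I_M).
$$

Each matrix $\mathbf B_i=AV_i$ has rank $k$. Let $\mathbf P_i$ be the orthogonal projector onto $\mathcal R(\mathbf B_i)$, and let $\mathbf P_i^\perp=\mathbf I_M-\mathbf P_i$.

### C. Subspace recovery

The ML estimate is the index $i$ that minimizes $\|\mathbf P_i^\perp\mathbf y\|_2$. Its probability of error is $P_e$, with ties counted as errors.

For $i\ne j$, let $l_{j\setminus i}\in\{1,\dots,k\}$ be the number of columns of $\mathbf B_j$ outside $\mathcal R(\mathbf B_i)$. Define

$$
\lambda_{j\setminus i}=\frac{\|\mathbf P_i^\perp Ax_j\|_2^2}{\sigma_w^2},
\qquad
T_0(l)=\max_j\,\bigl|\{i\ne j:\ l_{j\setminus i}=l\}\bigr|.
$$

Sums and extrema over $l$ run over the values with $T_0(l)\ge1$ unless a range is shown. Let $\alpha_{\min,l}$ be any positive numbers such that

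$$
\lambda_{j\setminus i}\ \ge\ \Lambda_l:=(M-k)\alpha_{\min,l}^2
\qquad\text{whenever } l_{j\setminus i}=l. \tag{2}
$$

This includes the choice in [6], which is the smallest magnitude, over such pairs, of a coordinate of $Ax_j/\sigma_w$ along an orthonormal basis of $\mathcal R(\mathbf B_i)^\perp$.

## III. Subspace Recovery With General Unions

When $j$ is the true index, an error requires

$$
\Delta_{ij}(\mathbf y):=\|\mathbf P_i^\perp\mathbf y\|_2^2-\|\mathbf P_j^\perp\mathbf y\|_2^2\le0
$$

for some $i\neq j$.

### A. Upper bound on $\Pr(\Delta_{ij}(\mathbf y)\le0)$

**Lemma 1.** *Let $j$ be the true index, let $i\ne j$, and put $l=l_{j\setminus i}$ and $\lambda=\lambda_{j\setminus i}$. For every $0<t<1$,*

$$
\Pr(\Delta_{ij}(\mathbf y)\le0)\le(1-t^2)^{-l/4}\exp\left(-\frac{t\lambda}{4(1+t)}\right). \tag{3}
$$

*Proof.* Given in Appendix A. ∎

**Theorem 1.** *For every $0<t<1$,*

$$
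P_e\le\sum_l T_0(l)\,(1-t^2)^{-l/4}\exp\left(-\frac{t\Lambda_l}{4(1+t)}\right). \tag{4}
$$

*Proof.* For each $j$, sum (3) over $i\ne j$, group the terms by $l_{j\setminus i}$, and apply (2). ∎

### B. Number of samples

For $0<\eta_0<1/2$ and $r_0>0$, the two thresholds of [6] are

$$
M_1=\max_l\frac{8\log\bigl(T_0(l)/2\bigr)}{(1-2\eta_0)^2\,\alpha_{\min,l}^2},
\qquad
M_2=\max_l\frac{(k+2r_0-2)\log\bigl(T_0(l)/\sqrt2\bigr)}{r_0\eta_0\,\alpha_{\min,l}^2}.
$$

We have simplified their constant $2b_0/\sqrt\pi$, which equals $1/\sqrt2$.

**Theorem 2.** *Suppose that $M>k+\max\{M_1,M_2\}$, or only that $M>k+M_1$. Then*

$$
P_e\le3\,(2\eta_0)^{-1/4}e^{-\eta_0(1-2\eta_0)\rho/4},
\qquad
\rho:=\min_l\frac{(M-k)\alpha_{\min,l}^2}{l}. \tag{5}
$$

*In particular, $P_e\to0$ as $M-k\to\infty$ with $k$ and the $\alpha_{\min,l}$ fixed. More generally, for fixed $\eta_0$, $P_e\to0$ along any sequence of such problems with $\rho\to\infty$.*

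*Proof.* Given in Appendix B. ∎

This contains [6, Theorem 2]. The limit there is written as $M-k\to\infty$, and its proof assumes for every $l$ that $\Lambda_l$ is large and that $\Lambda_l\gg(l-1)/2$. That is the regime $\rho\to\infty$.

### C. Subspaces of growing dimension

The bound (4) also reaches beyond the regime treated in [6]. The only obstacle is that, for $k\ge 2$, the thresholds impose nothing on a value of $l$ with $T_0(l)=1$.

**Proposition 1.** *Fix $\eta_0$, $r_0$ and $c>0$. Consider a sequence of problems with $M>k+\max\{M_1,M_2\}$ and $\min_l\Lambda_l\to\infty$. If $\Lambda_l\ge cl$ whenever $T_0(l)=1$, then $P_e\to0$, however $k$ varies.*

*Proof.* Given in Appendix C. ∎

The condition for $T_0(l)=1$ cannot be omitted.

**Example 1.** Let $M=2k$, $A=\mathbf I_M$ and $\sigma_w=1$. Let $\mathcal S_0$ and $\mathcal S_1$ consist of the vectors supported on the first and last $k$ coordinates, and let $x_j$ have all entries equal to $k^{-3/8}$ on its half. Only $l=k$ occurs, with $T_0(k)=1$ and $\lambda_{j\setminus i}=\Lambda_k=k^{1/4}\to\infty$. Both thresholds are negative for $k\ge2$.

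ML estimation selects the half of $\mathbf y$ with more energy. The difference of the two noise energies, divided by $2\sqrt k$, tends in law to $\mathcal N(0,1)$. The signal adds $k^{1/4}+2k^{1/8}z$ with $z\sim\mathcal N(0,1)$, which is negligible on this scale. Hence $P_e\to1/2$.

## IV. Subspace Recovery from Structured Unions

### A. Block sparsity

Divide an orthonormal basis of $\mathbb R^{Ld}$ into $L$ blocks of size $d$. Let each subspace be spanned by $k_0\le L/2$ blocks, so that $k=k_0d$. Suppose that each active block of the signal has energy at least $\sigma_w^2\,\mathrm{BSNR}_{\min}$. Exchanging $l$ blocks gives $l_{j\setminus i}=ld$, and

$$
T_0(ld)=\binom{k_0}{l}\binom{L-k_0}{l}\le(L-k_0)^{2l}.
$$

The block sparse analysis in [6] rests on the relation $\lambda_{j\setminus i}\ge(M-k)\,l\,\mathrm{BSNR}_{\min}$. For any operator satisfying it, Theorem 2 gives (5) with $\rho=(M-k)\mathrm{BSNR}_{\min}/d$ as soon as

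$$
M>k+\frac{16\log(L-k_0)}{(1-2\eta_0)^2\,\mathrm{BSNR}_{\min}}.
$$

### B. Sampling via random projections

For a Gaussian matrix, that relation comes from replacing $\lambda_{j\setminus i}$ by its mean. We can instead average (3) exactly, as in [7, Lemma 6].

**Corollary 1.** *If $A$ has independent $\mathcal N(0,1)$ entries and $M>k$, then for $0<t<1$ the error probability averaged over $A$ satisfies*

$$
P_e\le\sum_{l=1}^{k_0}\binom{k_0}{l}\binom{L-k_0}{l}(1-t^2)^{-ld/4}
\left(1+\frac{t\,l\,\mathrm{BSNR}_{\min}}{2(1+t)}\right)^{-(M-k)/2}.
$$

*Proof.* The proof of Lemma 1 needs only that each $\mathbf B_i$ has rank $k$, which holds almost surely. Let $x'$ be the component of $x_j$ orthogonal to $\mathcal S_i$. Then $Ax'\sim\mathcal N(\mathbf 0,\|x'\|_2^2\mathbf I_M)$ is independent of $\mathbf B_i$. Thus $\lambda_{j\setminus i}=g\|x'\|_2^2/\sigma_w^2\ge g\,l\,\mathrm{BSNR}_{\min}$ with $g\sim\chi^2_{M-k}$. Average (3) using (1), and sum over $i\ne j$. ∎

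Since $(1+a)^n\ge1+na$ for $a\ge0$, the bound vanishes for fixed $L,k_0,d$ whenever $(M-k)\mathrm{BSNR}_{\min}\to\infty$.

## V. Comparison with Existing Results

### A. Existing results for the standard sparsity model

Rahnama Rad [7, Lemma 5] bounds the pairwise error by $\exp(l/2-c_0\lambda)$, where $c_0=(3-2\sqrt2)/2\approx0.086$. His proof evaluates a Gaussian integral as a determinant and a matrix inverse. It then estimates the inverse in norm and controls the determinant by pairing the eigenvalues of $\mathbf P_i-\mathbf P_j$. That argument extends to general unions and gives a threshold like $M_1$ with any leading constant above $1/c_0\approx11.7$.

Lemma 1 needs none of these steps and allows any constant above $8$. It also implies his pairwise bound, since at $t=3/4$ the right side of (3) is at most $\exp(0.21\,l-3\lambda/28)$.

Hormati, Karbasi, Mohajer and Vetterli [8, Lemma 1] give the simple pairwise bound $\Pr(\|\mathbf w\|_2\ge\sigma_w\sqrt\lambda/2)$. It involves all $M$ noise coordinates and is small only when $\lambda$ exceeds about $4M$, so it does not yield Theorem 2 for small $\alpha_{\min,l}$. Related consistency results for best subset selection appear in [9], [10].

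Both ingredients of Lemma 1 are classical: the chi-squared law of the extra sum of squares in nested linear models, and the Cauchy–Schwarz bound for the moment generating function of a dependent sum. Our contribution is their combination, which we have not found in earlier work on this problem.

### B. Existing results for unions of subspaces

Put $\delta=\eta_0\lambda$, where $\lambda>0$, and let $R\sim\chi_l^2$. Lemma 1 of [6], whose sum over pairs is Theorem 1 there, asserts that

$$
\Pr(\Delta_{ij}(\mathbf y)<0)\le Q\left(\tfrac12(1-2\eta_0)\sqrt\lambda\right)+\Psi, \tag{6}
$$

where

$$
\Psi=\frac{\sqrt2\,\delta^{(l-1)/2}}{2^l\,\Gamma(l/2)}K_{(l-1)/2}(\delta/2)
=\tfrac12\,\mathbb E\left[R^{-1/2}e^{-\delta^2/(8R)}\right]. \tag{7}
$$

The second equality follows from the identity $\int_0^\infty u^{\nu-1}e^{-\beta/u-\gamma u}\,du=2(\beta/\gamma)^{\nu/2}K_\nu(2\sqrt{\beta\gamma})$ for $\beta,\gamma>0$ [11, 3.471.9].

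Inequality (6) is false in general. By (7), $\Psi\le\frac12(\mathbb E R^{-1})^{1/2}=\frac12(l-2)^{-1/2}$ for $l\ge3$. In Example 1 the right side of (6) therefore tends to $0$, while the left side tends to $1/2$.

The cause is a factor $\sqrt{2t}$ omitted from the value of $\int_\delta^\infty e^{-w^2/(4t)}dw$ in [6, Appendix A]. Restoring it replaces $\Psi$ by $\mathbb E\,e^{-\delta^2/(8R)}$. The next result, which is not used for Theorem 2, sharpens that corrected bound. It also recovers (6) in the regime where [6] uses it to prove the main theorem.

**Proposition 2.** *In the setting of Lemma 1, for every $\lambda>0$ and $0<\eta_0<1/2$,*

$$
\Pr(\Delta_{ij}(\mathbf y)\le0)\le Q\left(\tfrac12(1-2\eta_0)\sqrt\lambda\right)+\tfrac12\,\mathbb E\,e^{-\delta^2/(2R)}. \tag{8}
$$

*If $\eta_0\lambda\ge l$, the last term is at most $\Psi$, so that (6) holds.*

*Proof.* Given in Appendix D. ∎

## VI. Conclusion

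Two candidate subspaces need only be compared inside their sum. There the residuals have so few degrees of freedom that the Cauchy–Schwarz inequality handles their dependence at a cost of a constant factor per dimension. This proves the sample bound of [6] with its original constants and an explicit rate of decay.

## Appendix A

### Proof of Lemma 1

Let $\mathbf P$ be the orthogonal projector onto $\mathcal R(\mathbf B_i)+\mathcal R(\mathbf B_j)$. This space is spanned by $\mathcal R(\mathbf B_i)$ and $l$ further vectors, so its dimension is $k+r$ with $r\le l$. Hence $\mathbf P-\mathbf P_i$ and $\mathbf P-\mathbf P_j$ are orthogonal projectors of rank $r$, and

$$
\Delta_{ij}(\mathbf y)/\sigma_w^2=g_i-g_j,
\qquad
g_m:=\|(\mathbf P-\mathbf P_m)\mathbf y\|_2^2/\sigma_w^2 .
$$

Both $\mathbf P$ and $\mathbf P_j$ fix $Ax_j$, so $g_j\sim\chi_r^2$ and $g_i\sim\chi_r^2(\lambda)$. By Markov's inequality, the Cauchy–Schwarz inequality and (1),

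$$
\Pr(g_i\le g_j)\le\mathbb E\,e^{t(g_j-g_i)/4}
\le\left(\mathbb E\,e^{tg_j/2}\ \mathbb E\,e^{-tg_i/2}\right)^{1/2}
=(1-t^2)^{-r/4}\,e^{-t\lambda/(4(1+t))}.
$$

Since $r\le l$, this proves (3). ∎

## Appendix B

### Proof of Theorem 2

The condition $M>k+M_1$ says that $T_0(l)<2e^{(1-2\eta_0)^2\Lambda_l/8}$ for every $l$. Take $t=(1-2\eta_0)/(1+2\eta_0)$, so that

$$
\frac{t}{4(1+t)}=\frac{1-2\eta_0}{8},
\qquad
1-t^2=\frac{8\eta_0}{(1+2\eta_0)^2}\ge2\eta_0 .
$$

Since $\Lambda_l\ge\rho l$, (4) gives

$$
P_e\le2\sum_l(2\eta_0)^{-l/4}e^{-\eta_0(1-2\eta_0)\Lambda_l/4}\le2\sum_{l=1}^\infty q^l,
\qquad
q:=(2\eta_0)^{-1/4}e^{-\eta_0(1-2\eta_0)\rho/4}.
$$

If $q\le1/3$, this is at most $3q$. Otherwise $P_e\le1<3q$. ∎

## Appendix C

### Proof of Proposition 1

Along any subsequence with $k$ bounded, $\rho\to\infty$ and Theorem 2 applies. We may therefore assume that $k\to\infty$.

For $k\ge4$ we have $k+2r_0-2\ge k/2\ge\eta_0k$, so $M>k+M_2$ gives

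$$
T_0(l)\le\sqrt2\,e^{r_0\Lambda_l/k}.
$$

If $T_0(l)\ge2$, this forces $\Lambda_l\ge k\log2/(2r_0)$. After decreasing $c$, we thus have $c\le1$ and $\Lambda_l\ge cl$ for every $l$.

Take $t=c/3$. Using $-\log(1-t^2)\le t^2/(1-t^2)$ and $l\le\Lambda_l/c$,

$$
-\frac l4\log(1-t^2)-\frac{t\Lambda_l}{4(1+t)}
\le\frac{t\Lambda_l}{4(1+t)}\left(\frac1{3(1-t)}-1\right)
\le-\frac{c\Lambda_l}{32}.
$$

Put $\Lambda=\min_l\Lambda_l$, so that $\Lambda_l\ge(\Lambda+cl)/2$. Once $r_0/k\le c/64$, (4) yields

$$
P_e\le\sqrt2\sum_le^{-c\Lambda_l/64}\le\sqrt2\,e^{-c\Lambda/128}\sum_{l=1}^\infty e^{-c^2l/128}\longrightarrow0 .
$$

∎

## Appendix D

### Proof of Proposition 2

Here we use the split into linear and quadratic terms from [3], [6]. Rescale so that $\sigma_w=1$. With the notation of Appendix A, let $\mathbf a,\mathbf b\in\mathbb R^r$ be the coordinates of $\mathbf w$ along orthonormal bases of the ranges of $\mathbf P-\mathbf P_i$ and $\mathbf P-\mathbf P_j$. Then

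$$
\Delta_{ij}(\mathbf y)=\lambda+2\sqrt\lambda\,z-D,
\qquad
D=\langle\mathbf b+\mathbf a,\mathbf b-\mathbf a\rangle,
\qquad z\sim\mathcal N(0,1).
$$

Thus $\Delta_{ij}(\mathbf y)\le0$ implies $z\le-\frac12(1-2\eta_0)\sqrt\lambda$ or $D\ge2\delta$. The first event gives the first term of (8).

By the singular value decomposition, the bases can be chosen so that $\mathbb E[\mathbf a\mathbf b^T]=\operatorname{diag}(c_1,\dots,c_r)$. The $2r$ entries of $\mathbf b+\mathbf a$ and $\mathbf b-\mathbf a$ are then independent Gaussians with variances $2(1\pm c_m)$. So $D$ has the law of $2\sum_m\sqrt{1-c_m^2}\,u_mv_m$, where $\mathbf u,\mathbf v$ are independent standard Gaussian vectors.

Given $\mathbf u$, this sum is a centered Gaussian with variance at most $4\|\mathbf u\|_2^2$. Since $Q(x)\le\frac12e^{-x^2/2}$ for $x\ge0$, and $r\le l$,

$$
\Pr(D\ge2\delta)\le\tfrac12\,\mathbb E\,e^{-\delta^2/(2\|\mathbf u\|_2^2)}\le\tfrac12\,\mathbb E\,e^{-\delta^2/(2R)}.
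$$

This proves (8).

For the last claim, rescale the variable of integration by $2$. Then use $e^{-R/4}\le R^{-1/2}$ and $R/4+\delta^2/(8R)\ge\delta/\sqrt8$, together with (7):

$$
\tfrac12\,\mathbb E\,e^{-\delta^2/(2R)}
=\tfrac12\,2^{l/2}\,\mathbb E\,e^{-R/2-\delta^2/(4R)}
\le2^{l/2}e^{-\delta/\sqrt8}\,\Psi .
$$

As $\frac12\log2<1/\sqrt8$, the factor before $\Psi$ is at most $1$ when $\delta\ge l$. ∎
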